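# Ball-standardness and the price of an unknown support in density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^D$, with a bounded density $f$ that is $\beta$-Hölder on an unknown standard support $S$. Suppose that each small ball of radius $r$ centered in $S$ contains a ball of radius $\varphi(r)$ included in $S$, where $\varphi(r)/r$ is continuous, nondecreasing and at most $1/8$. We prove that the minimax $L^2$ rate for estimating $f$ at a given point of $S$ is $h^\beta$, where $nh^{2\beta}\varphi(h)^D=\ln(h/\varphi(h))$. The lower bounds require the standardness constants to be below explicit values. Among these conditions, the ball-standardness of Aaron and Garrido, $\varphi(r)\ge\delta r$, is therefore necessary and sufficient for the rate $n^{-\beta/(2\beta+D)}$ available when $S$ is known. When $\beta\le1$ and $\varphi(r)/r\to0$, we also obtain the exact minimax constant. Uniform rates and an application to level sets follow from the upper bound.

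## 1 Introduction

The kernel estimators of [17] and [16] are biased at the boundary of the support. When the support is known, local polynomials remove this bias on very general domains [6], and [5] gives a minimax theory that includes cusps. Less is available for unknown supports. See [7] for $D=1$, [4] and [13] for smooth boundaries, and Section 4.4 of [6] for convex supports and an integrated risk.

The closest work is that of Aaron and Garrido [1], who divide a local count by the volume of a Local Convex Hull (LoCoH). They replace the usual standardness of [8], a lower bound on the volume of $B(x,r)\cap S$, by **ball-standardness**: this intersection must contain a ball of radius $\delta r$. At the boundary they also need convexity or a rolling ball condition. Their estimator is minimax for Lipschitz densities. For $\mathcal C^2$ densities they obtain $n^{-2/(D+4)}$ at interior points when $D\le7$, and $n^{-1/(D+2)}$ at the boundary. They suggest that another method might reach $n^{-2/(D+4)}$ everywhere and in every dimension.

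We ask **how far the rates can be improved and the geometric assumptions weakened**. To this end we replace $\delta r$ by a general gauge $\varphi(r)$. Let $h_n$ solve

$$nh^{2\beta}\varphi(h)^D=\Lambda(h),\qquad\text{where }\Lambda(r)=\ln\frac{r}{\varphi(r)}.\tag{1}$$

For bounded $\beta$-Hölder densities on standard supports, and under the restriction (4) on the model constants for the lower bounds, we obtain the following.

1. The pointwise minimax rate is $h_n^\beta$, with constants that do not depend on $\varphi$ (Theorems 1 and 2).
2. Ball-standardness gives the rate $n^{-\beta/(2\beta+D)}$ at every point of $S$, for all $\beta$ and $D$, with no further shape assumption. This confirms the suggestion of [1].
3. Every gauge with $\varphi(r)/r\to0$ gives a slower rate. Under standardness alone, no estimator is uniformly consistent (Corollary 1).
4. For such gauges and $\beta\le1$, a shifted maximum of local counts attains the exact minimax constant (Theorem 3).

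The upper bounds use the fact that missing parts of the support can only lower a local count. The largest nearby count is thus close to the density. A maximum of local estimates is already implicit in [9], as noted in [1]. For the lower bounds, we raise the density and remove the excess mass through holes too small to be seen. The balls required by the gauge cannot be perforated, so we hide them at random positions, at all scales simultaneously.

Several ingredients are classical. We use the second moment method for mixtures [10], the detection threshold for a ball of unknown position [2], multiplicative martingales [12] and the hard-core process of [15]. The bump in the proof of Theorem 3 is the usual one for exact sup-norm constants [14]. In analysis, the ball condition with $\varphi(r)=\delta r$ is called the interior corkscrew condition [11].

Section 2 presents the model, the estimators and the results. Section 3 contains the proofs. Auxiliary facts are collected in two appendices.

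## 2 Standard supports with a gauge

### 2.1 Geometric assumptions and statistical model

We write $B(x,r)$ for a closed ball, $|\cdot|$ for the volume, $\omega_D=|B(0,1)|$ and $\mathbb X_n=\{X_1,\dots,X_n\}$. The *model constants* are $D\ge1$, $\alpha\in(0,1]$ and positive numbers $\beta,L,F,r_0$. Let $\mathcal P$ be the space of polynomials of degree less than $\beta$.

**Definition 1** (Gauge). *A gauge is a continuous function $\varphi$ on $(0,r_0]$ such that $\varphi(r)/r$ is nondecreasing, with values in $(0,1/8]$.*

**Definition 2** ($\varphi$-standardness). *A closed set $S$ is $\varphi$-standard if, for all $x\in S$ and $0<r\le r_0$,*

$$|B(x,r)\cap S|\ge\alpha\,\omega_Dr^D,\tag{2}$$

$$B(x,r)\cap S\text{ contains a ball of radius }\varphi(r).\tag{3}$$

**Definition 3.** *The model $\mathcal M(\beta,\varphi)$ consists of the distributions with a $\varphi$-standard support $S$ and a density $f\le F$ such that, for each $x\in S$, some $P_x\in\mathcal P$ satisfies*
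$$|f(y)-P_x(y)|\le L\|y-x\|^\beta\quad\text{for all }y\in S.$$

The density need not be bounded below, and $S$ may be unbounded. By translation invariance, we take the origin as the target point and set

$$\mathcal R_n(\varphi)=\inf_T\ \sup_{\mathcal M(\beta,\varphi),\ 0\in S}\big(\mathbb E(T-f(0))^2\big)^{1/2}.$$

Estimators may depend on $\varphi$ and on the model constants. For the lower bounds we assume

$$\alpha\le32^{-D}\quad\text{and}\quad F\omega_Dr_0^D\le1.\tag{4}$$

**Remarks:**

1. For suitable constants and a linear gauge, the models $\mathcal M_1$ and $\mathcal M_2$ of [1] are contained in $\mathcal M(1,\varphi)$ and $\mathcal M(2,\varphi)$. For $\mathcal M_2$, the union of the ball-standard level sets is dense in $S$, which gives (2) and (3). Reading its derivative bounds as valid up to the boundary, and integrating along geodesics, gives Definition 3.
2. In [1], the sets $B(x,r)\cap S$ must also be path connected, and $\mathcal M_2$ bounds the geodesic distance by a multiple of the Euclidean one. Our upper bounds use neither condition. For $D\ge2$, the supports in our lower bounds satisfy both (Proposition 3).
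3. If $S$ is known, (2) alone gives the rate $n^{-\beta/(2\beta+D)}$. See [5] and Appendix A.

### 2.2 Main theoretical results for arbitrary smoothness

#### 2.2.1 Pointwise $L^2$ rates

Let $a\in(0,1/4]$ be the constant of Proposition 2, and let $K\ge2$ be the constant fixed in Section 3.2. Given $h>0$, set $H=Kh$ and partition $\mathbb R^D$ into a grid of cubes of diameter $\varphi(h)$. Let $\mathcal Q$ be the family of cubes contained in $B(x,2H)$. For $Q\in\mathcal Q$ and a function $P$, put

$$Y_Q=\frac{\#(\mathbb X_n\cap Q)}{n|Q|},\quad Y^*=\max_{\mathcal Q}Y_Q,\quad P_Q=\frac1{|Q|}\int_QP,\quad\|P\|=\sup_{B(x,2H)}|P|.$$

Call $Q$ an *anchor* if $Q\subset B(x,H)$ and $Y_Q\ge aY^*$. Let $\mathcal N(Q)$ be the set of cubes of $\mathcal Q$ within distance $h$ of $Q$. Define

$$\Gamma(P)=\max_{Q\text{ anchor}}\Big|\max_{Q'\in\mathcal N(Q)}(Y_{Q'}-P_{Q'})\Big|,$$

with $\Gamma=0$ if there is no anchor. The estimator is $\hat f_h(x)=\hat P(x)$, where $\hat P$ minimizes $\Gamma$ over $\{P\in\mathcal P:\|P\|\le Y^*/a\}$. It fits a polynomial to the upper envelope of the histogram.

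The left side of (1) is increasing and the right side is nonincreasing. So $h_n$ is unique, and it exists for $n$ large enough.

**Theorem 1.** *There exist $C,h_0>0$, depending only on the model constants, such that for every gauge, every $n$ with $h_n\le h_0$, every distribution in $\mathcal M(\beta,\varphi)$ and every $x\in S$,*
$$\mathbb E\big(\hat f_{h_n}(x)-f(x)\big)^2\le Ch_n^{2\beta}.$$

**Theorem 2.** *Assume (4). There exist $c,h_0>0$, depending only on the model constants, such that $\mathcal R_n(\varphi)\ge ch_n^\beta$ for every gauge and every $n$ with $h_n\le h_0$.*

**Corollary 1.** *Assume (4).*

1. *For a fixed gauge, $n^{\beta/(2\beta+D)}\mathcal R_n(\varphi)$ is bounded if $\inf_r\varphi(r)/r>0$, and tends to infinity otherwise.*
2. *If (3) is removed from the model, the minimax risk does not tend to zero.*

Solving (1) gives the following examples. In the first line, the constants do not depend on $\delta$.

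| Gauge | Order of $\mathcal R_n(\varphi)$ |
|---|---|
| $\delta r$ | $\big(\ln(1/\delta)/(n\delta^D)\big)^{\beta/(2\beta+D)}$ |
| $\delta r^\kappa$, $\kappa>1$ | $(\ln n/n)^{\beta/(2\beta+\kappa D)}$ |
| $re^{-1/r}/8$ | $(\ln n)^{-\beta}$ |

The necessity in Corollary 1 is relative to conditions of the form (3). It does not exclude that assumptions of another kind also give the classical rate.

#### 2.2.2 Uniform rates and level sets

**Corollary 2.** *Let the distribution be in $\mathcal M(\beta,\varphi)$, and let $h$ solve $nh^{2\beta}\varphi(h)^D=\ln n$.*

1. *Almost surely, $\sup_{x\in S}|\hat f_h(x)-f(x)|=O(h^\beta)$.*
2. *Let $\beta=2$, $\varphi(r)=\delta r$ and $L_t=\{x\in S:f(x)>t\}$. Fix $t>0$ with $L_t\neq\emptyset$ and $d_H(L_t,L_{t'})=O(|t-t'|)$ as $t'\to t$, where $d_H$ is the Hausdorff distance. Then $\hat L_t=\{X_i:\hat f_h(X_i)\ge t\}$ satisfies, almost surely,*
$$d_H(\hat L_t,L_t)=O\big((\ln n/n)^{\min(2/(D+4),\,1/D)}\big).$$

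For $\beta=2$ and a linear gauge, both bounds improve on the rate $n^{-1/(D+4)}$ in Theorems 3(3) and 4(2) of [1].

### 2.3 The exact constant for $\beta\le1$

Introduce

$$\sigma_n(r)=\Big(\frac{2FD\Lambda(r)}{n\omega_D\varphi(r)^D}\Big)^{1/2},\qquad\Delta_n=\min_{0<r\le r_0}\Big(Lr^\beta+\frac{\sigma_n(r)}2\Big).$$

Let $r$ attain this minimum and put $s=(1-1/\Lambda(r))\varphi(r)$. Let $\mathcal Y\subset B(x,r-\varphi(r))$ be a smallest $\varphi(r)/\Lambda(r)$-net of that ball. Define

$$\tilde f(x)=\max_{y\in\mathcal Y}\frac{\#(\mathbb X_n\cap B(y,s))}{n\omega_Ds^D}-\frac{\sigma_n(r)}2.\tag{5}$$

**Theorem 3.** *Assume (4), $\beta\le1$, and that $\varphi$ is a fixed gauge with $\varphi(r)/r\to0$ as $r\to0$. Then $\mathcal R_n(\varphi)\sim\Delta_n$, and the maximal risk of $\tilde f$ is also equivalent to $\Delta_n$.*

For instance, for Lipschitz densities and $\varphi(r)=\delta r^\kappa$ with $\kappa>1$,

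$$\mathcal R_n(\varphi)\sim\Big(1+\frac2{\kappa D}\Big)\Big(\frac{\kappa^2(\kappa-1)D^3FL^{\kappa D}}{8(2+\kappa D)\,\omega_D\delta^D}\,\frac{\ln n}n\Big)^{\frac1{2+\kappa D}}.$$

## 3 Proofs

### 3.1 Notation

The constants $c$ and $C$ may change from line to line. For the lower bounds we fix $F'\in[F/2,F)$ and let $\Omega$ be the ball of center $0$ and volume $1/F'$. By (4), its radius is at least $r_0$.

A *perforated ball* is obtained by removing from $\Omega$ finitely many open balls of a common radius $\rho$, called holes. Their centers lie in $\Omega$, at distance at least $4\rho$ from each other and from $\partial\Omega$. By Proposition 3, perforated balls satisfy (2).

We also fix $\varepsilon\in(0,1/4)$ and set $\nu=(1+\varepsilon)n$. We write $\Pi[g]$ for the law of the Poisson process on $\Omega$ with intensity $\nu g$, and $\mathbb E\Pi[g]$ for the mixture when $g$ is random. The total variation distance is denoted by $\mathrm{TV}$.

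### 3.2 Proofs of the upper bounds

Put $\eta=a^2/2$. Since $\mathcal P$ has finite dimension, scaling gives $\|\nabla P(y)\|\le C\|P\|/H$ on $B(x,2H)$. We choose $K\ge 2$ so large that

$$|P(y)-P(z)|\le\eta\|P\|\quad\text{for }P\in\mathcal P,\ y,z\in B(x,2H),\ \|y-z\|\le3h.\tag{6}$$

**Lemma 1** (Deterministic bound). *Let the distribution be in $\mathcal M(\beta,\varphi)$, $x\in S$, $H\le r_0$ and $\zeta=\max_{\mathcal Q}|Y_Q-\mathbb EY_Q|$. If $\mathbb X_n\subset S$, then $|\hat f_h(x)-f(x)|\le C(\zeta+h^\beta)$.*

*Proof.* Write $P=P_x$, so that $P(x)=f(x)$, and $\tau=\zeta+L(2H)^\beta$. For $Q\in\mathcal Q$,

$$Y_Q\le(P^+)_Q+\tau,\qquad\text{and}\qquad|Y_Q-P_Q|\le\tau\ \text{ if }Q\subset S.\tag{7}$$

In particular $Y^*\le\|P\|+\tau$. If $\eta\|P\|\le\tau$, the error is at most $Y^*/a+\|P\|\le C\tau$. Suppose from now on that $\tau<\eta\|P\|$, so that $Y^*\le2\|P\|$. By (3), each $y\in S\cap B(x,H)$ has a cube $Q_y\in\mathcal Q$ with $Q_y\subset S\cap B(y,h)$.

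Call $y\in S\cap B(x,H/2)$ *good* if $|P(y)|\ge4a\|P\|$. Good points exist by Proposition 2. Since $P(y)\ge-\tau$, a good point satisfies $P(y)\ge4a\|P\|$. By (6) and (7),

$$Y_{Q_y}\ge(4a-2\eta)\|P\|\ge2a\|P\|\ge aY^*.$$

Hence $Q_y$ is an anchor. Also $Y^*\ge2a\|P\|$, so $P$ satisfies the constraint of the minimization.

Now let $Q$ be any anchor. Then $Y_Q\ge2a^2\|P\|=4\eta\|P\|$. By (7), $P\ge3\eta\|P\|$ somewhere in $Q$. By (6), $P$ is positive on all cubes of $\mathcal N(Q)$, so $Y_{Q'}-P_{Q'}\le\tau$ for these cubes. Moreover $Q$ contains an observation $z$. Then $Q_z\in\mathcal N(Q)$ and $Y_{Q_z}-P_{Q_z}\ge-\tau$. It follows that $\Gamma(\hat P)\le\Gamma(P)\le\tau$.

Let $V=\hat P-P$. Proposition 2 gives a good point $y$ with $|V(y)|\ge4a\|V\|$. By (6), $|V_{Q'}-V(y)|\le\eta\|V\|$ for $Q'\in\mathcal N(Q_y)$. Comparing the inner maxima in $\Gamma(P)$ and $\Gamma(\hat P)$ at the anchor $Q_y$, we get

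$$4a\|V\|\le|V(y)|\le2\tau+\eta\|V\|.$$

Thus $|V(x)|\le\|V\|\le\tau/a$. $\square$

*Proof of Theorem 1.* Let $h=h_n\le\min(1,r_0/K)$ and $\Lambda=\Lambda(h)\ge2$. We have $\#\mathcal Q\le Ce^{D\Lambda}$, $\mathbb EY_Q\le F$ and $n|Q|=D^{-D/2}\Lambda h^{-2\beta}$. Bernstein's inequality gives, for $u>0$,

$$\mathbb P(\zeta>uh^\beta)\le C\exp\Big(D\Lambda-\frac{c\Lambda u^2}{1+u}\Big).$$

Hence $\mathbb E\zeta^2\le Ch^{2\beta}$, and Lemma 1 concludes. $\square$

*Proof of Corollary 2.* Here $n|Q|=D^{-D/2}h^{-2\beta}\ln n$. At most $n$ cubes of the whole grid have probability at least $1/n$. By Bernstein's inequality and the Borel–Cantelli lemma, eventually $|Y_Q-\mathbb EY_Q|\le Ch^\beta$ for all of them.

The other cubes can be gathered into at most $n+1$ groups of probability at most $2/n$. A group contains $k$ or more observations with probability at most $2^k/k!$. So eventually every group contains at most $\ln n$ observations, and $|Y_Q-\mathbb EY_Q|\le Ch^{2\beta}$ for these cubes. Lemma 1 gives the first point.

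For the second point, let $e_n=C(\ln n/n)^{2/(D+4)}$ bound the uniform error. Then $\hat L_t\subset L_{t-2e_n}$. Proposition 2 with $H=2r_0$ bounds the gradient of $P_x$ uniformly in $x$, so $f$ is Lipschitz on $S$. By (2), a small ball of radius $s$ centered in $L_t$ has probability at least $cs^D$. In particular $L_t$ has an $s$-net of size $O(s^{-D})$.

A union bound over this net shows that, eventually, each point of $L_t$ is within $s_n=C(\ln n/n)^{1/D}$ of an observation. For a point of $L_{t+e_n+Cs_n}$, that observation belongs to $\hat L_t$. The assumption on the level gives $d_H(\hat L_t,L_t)=O(e_n+s_n)$. $\square$

### 3.3 Main lemmas for the lower bounds

In this section all objects may depend on $n\to\infty$, including the gauge, and (4) is assumed.

**Lemma 2** (Reduction to two mixtures). *Let $H,\theta\to0$. Let $f_0,f_1:\Omega\to[0,F]$ equal $F'$ outside $B(0,H)$, with $0\le f_1-f_0\le\theta=f_1(0)-f_0(0)$. Let $S$ be a random perforated ball with holes in $B(0,2H)$ and $\sup_{y\in\Omega}\mathbb P(y\notin S)=O(\theta)$. Suppose that the densities proportional to $f_0$ and to $f_1\mathbb I_S$ always belong to $\mathcal M(\beta,\varphi)$. Then*

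$$\mathcal R_n(\varphi)\ge\frac\theta2\Big(\sqrt{1-\mathrm{TV}(\Pi[f_0],\mathbb E\Pi[f_1\mathbb I_S])}-o(1)\Big).$$

*Proof.* Put $Z_0=\int_\Omega f_0$ and $Z=\int_Sf_1$. Both are $1+O(H^D)$, uniformly in $S$, and $\mathbb E|Z-Z_0|=O(\theta H^D)$. Let $t_i=f_i(0)/Z_0$. Then $t_1-t_0\sim\theta$ and $f_1(0)/Z=t_1+o_{\mathbb P}(\theta)$.

Let $T$ have maximal risk $R$. With probability tending to one, $0\in S$ and the Poisson process has at least $n$ points. Apply $T$ to $n$ of these points chosen at random, and project the result on $[t_0,t_1]$. Call this $T'$, with $T'=t_0$ if there are too few points.

The projection is 1-Lipschitz and its range has length $O(\theta)$. So the $L^2$ norm of $T'-t_i$ under hypothesis $i$ is at most $R+o(\theta)$. It remains to integrate the inequality $(T'-t_0)^2+(T'-t_1)^2\ge(t_1-t_0)^2/2$ against the minimum of the two laws. $\square$

**Lemma 3** (Invisible holes). *There exists $c_1=c_1(D,F)>0$ with the following property. Let $g_0,g_1:\Omega\to[F/4,F]$ be measurable, and let $q=1-g_0/g_1$, extended by zero. Suppose that:*

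1. *$H\to0$, $\ell\asymp H$, $\theta=O(H^\beta)$, $\Lambda(\ell)\to\infty$ and $n\theta^2\varphi(\ell)^D\le c_1\Lambda(\ell)$;*
2. *$0\le g_1-g_0\le\theta\,\mathbb I_{B(0,H)}$, and $\|q(\cdot+v)-q\|_1\le C\|v\|^{\min(\beta,1)}$ for $\|v\|\le1$.*

*Then, for $n$ large enough, there is a random perforated ball $S$, with holes of radius $\rho\le\varphi(\ell)/n$ centered in $\{q>0\}$, such that:*

- *(a) $S$ always satisfies (3) for $r\le\ell$;*
- *(b) $\mathbb P(y\notin S)\le4\theta/F$ for all $y\in\Omega$;*
- *(c) $\mathrm{TV}(\Pi[g_0],\mathbb E\Pi[g_1\mathbb I_S])\to0$, uniformly over such $g_0,g_1$.*

*Proof.* Write $\Lambda=\Lambda(\ell)$ and set

$$b=\Big\lfloor\frac{\ell}{16\sqrt D\,\varphi(\ell)}\Big\rfloor,\quad m=b^D,\quad J=\Big\lceil\frac{3\log_2n}{\min(\beta,1)}\Big\rceil,\quad\ell_j=\frac{2^{-j}\ell}{2\sqrt D},\quad\rho=\frac{\ell_J}{4b}.$$

For large $n$ we have $m\asymp e^{D\Lambda}$ and $\ell_j/b\le16\cdot2^{-j}\varphi(\ell)$. Hence $\rho\le\varphi(\ell)/n$ and $\rho^{\min(\beta,1)}\le n^{-3}$.

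**Protected cubes.** For $0\le j\le J$, the cubes of level $j$ are the sets $2\ell_jk+[0,\ell_j)^D$, $k\in\mathbb Z^D$. Divide each into $m$ equal subcubes and *protect* one of them, chosen uniformly. All choices are independent.

Let $W_j$ equal $0$ on the protected subcubes of level $j$, $m/(m-1)$ on the rest of the cubes of level $j$, and $1$ elsewhere. Put $G_0=1$ and $G_{j+1}=G_jW_j$. Then $\mathbb EW_j(y)=1$ and $G_j\le e^{2j/m}$. We claim that

$$\theta e^{2(J+1)/m}\to0.\tag{8}$$

If $m\ge\ln n$, the exponential is bounded. If $m<\ln n$, assumption 1 gives $n\theta^2\ell^D=O(\ln^2n)$, hence $\theta^{2+D/\beta}=O(\ln^2n/n)$. The exponential is $n^{o(1)}$ because $m\to\infty$. This proves (8).

**Holes.** Take an independent Poisson process of intensity $1/|B(0,4\rho)|$ on $\mathbb R^D$, and delete every point that has another one within distance $4\rho$. The remaining points have intensity $e^{-1}/|B(0,4\rho)|$. Keep each remaining point $z$ independently with probability $e4^Dq(z)G_{J+1}(z)$. This is at most one by (8), since $q\le4\theta/F$. The kept points are the centers of the holes.

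Let $u_\rho$ be the uniform density on $B(0,\rho)$. The holes are disjoint, so for $y\in\Omega$,

$$\mathbb P(y\notin S\mid G_{J+1})=u_\rho*(qG_{J+1})(y).\tag{9}$$

Taking expectations gives (b).

**Proof of (a).** Let $y\in S$ and $r\le\ell$. If $B(y,r)\not\subset\Omega$, this ball meets no hole for large $n$, and $B(y,r)\cap\Omega$ contains a ball of radius $r/2$.

Otherwise, suppose first that $2^{-j}\ell\le r\le2^{1-j}\ell$ for some $0\le j\le J$. Then $B(y,r)$ contains a cube of level $j$. Its protected subcube contains no center, so the concentric ball of radius $\ell_j/(4b)\ge\rho$ lies in $S$. If instead $r<2^{-J}\ell$, Proposition 3 gives a ball of radius $\min(r,\rho)/2$. In both cases the radius is at least

$$\frac r{16\sqrt D\,b}\ge\frac{r\varphi(\ell)}\ell\ge\varphi(r).$$

**Proof of (c).** Put $p_j=g_1(1-u_\rho*(qG_j))$ on $\Omega$. By (8), $p_j\ge F/8$ for all $j\le J+1$ and large $n$. We compare successively

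$$\Pi[g_0],\quad\Pi[p_0],\quad\mathbb E\Pi[p_1],\quad\dots,\quad\mathbb E\Pi[p_{J+1}],\quad\mathbb E\Pi[g_1\mathbb I_S].$$

The first distance is at most $\nu F\|u_\rho*q-q\|_1=O(n^{-2})$.

For the last one, condition on $G_{J+1}$ and take an independent process with law $\Pi[g_1]$. Retaining its points that lie in $S$ gives the last law. The event $\{y\in S\}$ depends only on the auxiliary process and its thinning variables in $B(y,5\rho)$. So if the points are more than $10\rho$ apart, they are retained independently, with the probabilities given by (9). Independent thinning with these probabilities produces $\Pi[p_{J+1}]$. The distance is thus at most the probability that two points are within $10\rho$ of each other, which is $O(n^2\rho^D)=O(1/n)$.

For step $j$, condition on $W_0,\dots,W_{j-1}$. Then $p_{j+1}-p_j=\sum_Q\xi_Q$, where $Q$ runs over the cubes of level $j$ and

$$\xi_Q=g_1\cdot u_\rho*\big(qG_j(1-W_j)\mathbb I_Q\big).$$

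These functions are independent and centered, and their supports lie in disjoint deterministic sets. Only $O(2^{jD})$ of them can be nonzero. Let $A$ be the protected subcube of $Q$, and let $A^\rho,Q^\rho$ denote $\rho$-neighborhoods. Then

$$|\xi_Q|\le4\theta e^{2j/m}\Big(\mathbb I_{A^\rho}+\frac2m\mathbb I_{Q^\rho}\Big),\qquad|A^\rho|\le2^D|A|,\qquad|Q^\rho|\le2^Dm|A|.$$

Let $\xi'_Q$ be an independent copy, with subcube $A'$, and put $V_Q=\nu\int\xi_Q\xi_Q'/p_j$. Then $\mathbb EV_Q=0$. For a constant $C_2=C_2(D,F)$, define

$$s_j=C_2\,n\theta^2\varphi(\ell)^D\big(e^{4/m}2^{-D}\big)^j.$$

The previous bounds give $|V_Q|\le s_j$ always, and $|V_Q|\le s_j/m$ unless $A$ and $A'$ are equal or adjacent. The exceptional event has probability at most $3^D/m$.

Take $c_1=1/(2C_2)$. For large $n$ we have $s_j\le(\Lambda/2)2^{-3jD/4}$, and therefore

$$\mathbb Ee^{V_Q}\le1+e^{s_j}\mathbb EV_Q^2\le1+\frac{Cs_j^2e^{\Lambda/2}}m\le1+C\Lambda^2e^{-\Lambda/2}2^{-3jD/2}.$$

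By Proposition 1, the conditional $\chi^2$ divergence of step $j$ is

$$\prod_Q\mathbb Ee^{V_Q}-1\le C\Lambda^2e^{-\Lambda/2}2^{-jD/2}.$$

We use $\mathrm{TV}\le\sqrt{\chi^2}$ and remove the conditioning by convexity. The intermediate distances then sum to $O(\Lambda e^{-\Lambda/4})=o(1)$. $\square$

### 3.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* If the statement fails, there is a sequence of pairs $(n,\varphi)$ along which $h=h_n\to0$ and $\mathcal R_n(\varphi)/h^\beta\to0$. Equation (1) reads

$$nh^{2\beta+D}=\Lambda(h)e^{D\Lambda(h)},\tag{10}$$

so $n\to\infty$. Passing to a subsequence, $\Lambda(h)$ is bounded or tends to infinity.

Let $\psi$ be smooth and supported in $B(0,1)$, with $0\le\psi\le\psi(0)=1$. Take $F'=F/2$, $H=h/8$, $\theta=ch^\beta$, and

$$f_0=F',\qquad f_1=F'+\theta\psi(\cdot/H).$$

For small $c$, Taylor's formula gives the Hölder condition with constant $L/2$. For large $n$, normalization therefore preserves the bounds $L$ and $F$.

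If $\Lambda(h)$ is bounded, take $S=\Omega$. By (10), $\nu\int(f_1-f_0)^2/f_0\le Cc^2$. Proposition 1 gives $\mathrm{TV}\le1/2$ for small $c$.

If $\Lambda(h)\to\infty$, take $c^2\le c_1$ and apply Lemma 3 with $g_i=f_i$ and $\ell=h$. The set $S$ satisfies (3) for $r\le h$. Its holes lie in $B(0,h/4)$, so Proposition 3 gives (3) for $h\le r\le r_0$. Moreover $\mathrm{TV}\to0$.

In both cases Lemma 2 gives $\mathcal R_n(\varphi)\ge ch^\beta/4$ eventually, a contradiction. $\square$

*Proof of Corollary 1.* The first point follows from (10), the monotonicity of $\Lambda$ and $h_n\to0$. For the second, when $n$ is large we can choose $\delta\le1/8$ with $nh_0^{2\beta+D}\delta^D=\ln(1/\delta)$. Theorem 2 with $\varphi(r)=\delta r$ then bounds the risk below by $ch_0^\beta$. $\square$

### 3.5 Proof of Theorem 3

**Upper bound.** Since $\Delta_n\to0$, the minimizing radius $r$ and $\sigma=\sigma_n(r)$ tend to zero, and $\Lambda=\Lambda(r)\to\infty$. Also $\ln\#\mathcal Y\le(1+o(1))D\Lambda$.

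Each ratio in (5) has expectation at most $\min(F,f(x)+Lr^\beta)$. By (3), one of the balls $B(y,s)$ lies in $S$, and its ratio has expectation at least $f(x)-Lr^\beta$. Let $\zeta_0$ be the centered version of this ratio, and let $\zeta$ be the maximum of all the centered ratios. Then

$$|\tilde f(x)-f(x)|\le Lr^\beta+\sigma/2+|\zeta_0|+(\zeta-\sigma)^+.$$

We have $\mathbb E\zeta_0^2\le F/(n\omega_Ds^D)=o(\sigma^2)$. By Bernstein's inequality, uniformly in $u\ge1$,

$$\mathbb P(\zeta>u\sigma)\le\exp\Big(D\Lambda\Big[1+o(1)-\frac{(1-o(1))u^2}{1+u\sigma/(3F)}\Big]\Big).$$

Integrating in $u$ gives $\mathbb E((\zeta-\sigma)^+)^2=o(\sigma^2)$. The risk is thus at most $(1+o(1))\Delta_n$, uniformly over the model.

**Lower bound: the two densities.** Take $F'=(1-\varepsilon)F$, $H=(\Delta_n/L)^{1/\beta}$ and

$$k(y)=(1-\varepsilon)\big((1-\varepsilon)\Delta_n-L\|y\|^\beta\big)^+,\qquad f_0=F'-k,\qquad f_1=F'+k.$$

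Then $\theta=f_1(0)-f_0(0)=2(1-\varepsilon)^2\Delta_n$. The factors $1-\varepsilon$ ensure that the bounds $L$ and $F$ survive normalization for large $n$.

Let $r_1=2^{-1/\beta}H$. The definition of $\Delta_n$ gives $\sigma_n(r_1)\ge\Delta_n$, hence $n\theta^2\varphi(r_1)^D\le C\Lambda(r_1)$. Put $\ell=\gamma H$ with $\gamma^\beta\le\varepsilon$, so that $\ell\le r_1$. Since $\varphi(r)/r$ is nondecreasing,

$$n\theta^2\varphi(\ell)^D\le C\gamma^D\Lambda(\ell).$$

We fix $\gamma$ small enough for assumption 1 of Lemma 3 to hold. Subadditivity of $t\mapsto t^\beta$ and the definition of $\Delta_n$ also give

$$2k(y)\le(1-\varepsilon)\sigma_n(r)\quad\text{whenever }0<r\le r_0\text{ and }\|y\|\ge r-\ell.\tag{11}$$

**Hiding the large balls.** Partition $\mathbb R^D$ into cubes of diameter $\ell/2$. A bounded number of them meet $B(0,2H)$. For each such cube $Q$, put $r_Q=d(0,Q)+\ell\in[\ell,3H]$ and $\Lambda_Q=\Lambda(r_Q)$, which tends to infinity.

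Place in $Q$ a family of $m_Q\asymp e^{D\Lambda_Q}$ disjoint balls of radius $(1+1/n)\varphi(r_Q)$. Choose one uniformly, independently in each cube, and let $U$ be the union of the chosen balls. Put $g_0=f_0+2k\mathbb I_U$. We claim that

$$\mathrm{TV}(\Pi[f_0],\mathbb E\Pi[g_0])\to0.\tag{12}$$

Both laws are products over the cubes, so it suffices to treat one cube. There the likelihood ratio is $\bar M=m_Q^{-1}\sum_iM_i$, where $M_i$ corresponds to the $i$-th ball $B_i$. Under $\Pi[f_0]$, the $M_i$ are independent with mean one. By (11),

$$\nu\int_{B_i}\frac{(2k)^2}{f_0}\le2(1-\varepsilon^2+o(1))D\Lambda_Q.$$

Take $p=1+\varepsilon^2$. For independent centered variables and $1\le p\le2$, the inequality of [3] states that $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$. With Proposition 1, it gives

$$\mathbb E|\bar M-1|^p\le8\,m_Q^{1-p}\exp\big(p(p-1)(1-\varepsilon^2+o(1))D\Lambda_Q\big)=\exp\big(-(\varepsilon^6+o(1))D\Lambda_Q\big).$$

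This proves (12).

**Perforating the rest.** Given $U$, apply Lemma 3 to $g_0$ and $g_1=f_1$. Its assumption 2 holds because $k/f_1$ is Hölder and $U$ is a union of boundedly many balls. Together with (12), this gives $\mathrm{TV}(\Pi[f_0],\mathbb E\Pi[f_1\mathbb I_S])\to0$.

It remains to check (3) for $y\in S$ and $r\ge\ell$. For $r\ge8H$ we use Proposition 3. For $\ell\le r\le8H$ we may assume $B(y,r)\subset\Omega$, as in Lemma 3. Move $y$ away from the origin by $r-\ell/2$, and let $Q$ be the cube containing the resulting point. Then $Q\subset B(y,r)$ and $d(0,Q)\ge r-\ell$.

If $Q$ misses $B(0,2H)$, it lies in $S$, and for large $n$ it contains a ball of radius $\varphi(8H)=o(\ell)$. Otherwise $r_Q\ge r$. The holes have radius at most $\varphi(r_Q)/n$ and centers outside $U$. So the chosen ball of $Q$ contains a ball of radius $\varphi(r_Q)\ge\varphi(r)$ included in $S$.

Lemma 2 now gives $\liminf\mathcal R_n(\varphi)/\Delta_n\ge(1-\varepsilon)^2$. Letting $\varepsilon\to0$ completes the proof. $\square$

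## A Basic tools

**Proposition 1.** *Let $g_0,g,g'$ be bounded nonnegative functions on $\Omega$, with $g_0$ bounded away from zero. Let $M_g=d\Pi[g]/d\Pi[g_0]$. Under $\Pi[g_0]$,*

$$\mathbb E(M_gM_{g'})=\exp\Big(\nu\int\frac{(g-g_0)(g'-g_0)}{g_0}\Big).$$

*If $g\ge g_0$ and $1<p\le2$, then*

$$\mathbb EM_g^p\le\exp\Big(\frac{p(p-1)}2\,\nu\int\frac{(g-g_0)^2}{g_0}\Big).$$

*Proof.* We have $M_g=e^{-\nu\int(g-g_0)}\prod_y(g/g_0)(y)$, the product being over the points of the process. Apply the identity $\mathbb E\prod_yv(y)=\exp(\nu\int(v-1)g_0)$. For the second claim, use also $(1+t)^p-1-pt\le p(p-1)t^2/2$ for $t\ge0$. $\square$

**Proposition 2.** *There exists $a=a(D,\beta,\alpha)\in(0,1/4]$ such that, for all $x$, $H>0$ and $P\in\mathcal P$, with $\|P\|=\sup_{B(x,2H)}|P|$,*

$$\big|\{y\in B(x,H/2):|P(y)|<4a\|P\|\}\big|<\frac\alpha2|B(x,H/2)|.$$

*Hence, if $S$ satisfies (2), $x\in S$ and $H\le2r_0$, then for any $P,V\in\mathcal P$ some $y\in S\cap B(x,H/2)$ satisfies both $|P(y)|\ge4a\|P\|$ and $|V(y)|\ge4a\|V\|$.*

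*Proof.* By scaling, take $x=0$ and $H=1$. If no $a$ works, compactness of the unit sphere of $\mathcal P$ gives a nonzero polynomial $P$ such that the volume of $\{|P|\le t\}\cap B(0,1/2)$ stays bounded below as $t\to0$. This is impossible, since the zero set of $P$ is negligible. For the second claim, the two exceptional sets cannot cover $S\cap B(x,H/2)$. $\square$

This also justifies Remark 3. Taking $H=2h$ gives $\|P\|^2\le Ch^{-D}\int_{S\cap B(x,h)}P^2$. So the polynomial $w$ that represents evaluation at $x$ on $\mathcal P\subset L^2(S\cap B(x,h))$ satisfies $\|w\|\le Ch^{-D}$. When $S$ is known, the estimator $n^{-1}\sum_iw(X_i)\mathbb I_{B(x,h)}(X_i)$ has bias $O(h^\beta)$ and variance $O(1/(nh^D))$, uniformly in $S$.

## B Technical results on perforated balls

**Proposition 3.** *Let $S$ be a perforated ball, $y\in S$ and $r\le r_0$.*

1. *$B(y,r)\cap S$ contains a ball of radius $\min(r,\rho)/2$.*
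2. *$|B(y,r)\cap S|\ge32^{-D}\omega_Dr^D$.*
3. *If all holes lie in $B(0,r/4)$, then $B(y,r)\cap S$ contains a ball of radius $r/8$.*
4. *If $D\ge2$, then $B(y,r)\cap S$ is path connected, and the geodesic distance in $S$ is at most $\pi/2$ times the Euclidean distance.*

*Proof.* Since $\Omega$ has radius at least $r_0$, the set $B(y,r)\cap\Omega$ contains a ball $B'$ of radius $r/2$.

For the first point we may assume $r\le\rho$. If $B(y,r)$ meets no hole, use $B'$. Otherwise it meets exactly one and lies in $\Omega$. The half of $B(y,r)$ facing away from that hole is in $S$, and contains a ball of radius $r/2$.

The second point follows from the first when $r\le16\rho$. If $r>16\rho$, let $B''$ be concentric with $B'$, of radius $r/4$. Each hole meeting $B''$ is surrounded by a shell of radii $\rho$ and $2\rho$ included in $S\cap B'$. These shells have disjoint interiors, and each has at least the volume of its hole. Therefore

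$$|S\cap B'|\ge\max(|B''\cap S|,|B''\setminus S|)\ge|B''|/2.$$

For the third point, move the center of $B'$ away from the origin by $3r/8$. The ball of radius $r/8$ around the new point lies in $B'$ and misses the holes.

For the last point, join two points of $B(y,r)\cap S$ by a segment. Whenever it crosses a hole, both ends of the chord lie in the intersection of the bounding sphere with $B(y,r)$. This intersection is a spherical cap, so it is path connected, and it is included in $S$. Replacing each chord by a path in its cap proves connectedness. Replacing it by a shortest arc of the sphere gives the bound $\pi/2$. $\square$
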